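# Optimal estimation of the Bayes error when every annotator has a different scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error of a binary classification task can be estimated from correctly ordered soft labels and one hard label per instance, without access to the instances. Existing guarantees require a single increasing function to distort all the soft labels, which is implausible when they come from many people. We determine what can be estimated when each of $N$ annotators scores a separate set of $k$ instances through their own unknown increasing function. For all $N$ and $k$, and with no assumption on the data distribution, the minimax error is of exact order

$$
\frac{1}{\sqrt{Nk}}+\frac{1}{k^{3/4}\,\min\{k,\log(eN)\}^{5/4}} .
$$

Calibrating each annotator separately and pooling their ranks both stall at $k^{-1/2}$. A simple interpolation between the two attains the exponent $3/4$, and a moment method attains the full rate. With infinitely many annotators, the Bayes error is identified only to within $\Theta(k^{-2})$. We also show that sharing instances changes the exponent. If each of $n$ instances can be scored by $r\ge2$ annotators and $k\ge3$, the best assignment has error $n^{-1/2}+(rk)^{-1}$ up to logarithmic factors.

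## 1 Introduction

A test error is hard to interpret without knowing how much of it is unavoidable. The unavoidable part is the *Bayes error*. An estimate of it tells us whether a benchmark has room for progress and whether a reported score is suspiciously good.

Ishida et al. (2023) estimated the Bayes error from *soft labels*, the posterior probabilities $\eta_i=\mathbb P(y=1\mid x_i)$. Their method is *instance-free*: it never looks at the inputs $x_i$. Ushio et al. (2026a) removed the need for exact probabilities. They observe $f(\eta_i)$ for an unknown increasing $f$, together with one hard label per instance, and prove that isotonic calibration recovers the Bayes error at the rate $n^{-1/3}$.

This guarantee needs the same $f$ for the whole dataset. Yet the motivating examples, such as the confidence of physicians and the scores of reviewers, involve many people who each see a small part of the data. Even if everyone orders their own cases perfectly, a score of $0.7$ means different things from different people. Each new annotator therefore brings a new unknown function along with new data. It is not clear whether more annotators help at all, or how much work each must do.

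**Contribution of this paper** We answer these questions when every annotator has an arbitrary strictly increasing distortion.

First, we find the minimax error, up to absolute constants, for $N$ annotators with $k$ separate instances each (Theorem 1). In particular, with $n=Nk$, the differences between annotators cost nothing in rate exactly when $k\gtrsim n^{2/3}/\log^{5/3}n$. Unless $N$ is exponential in $k$, the lower bound holds even for annotators who differ only by a small additive offset on a common latent scale. We also construct two distributions whose Bayes errors differ by order $k^{-2}$ but whose ranked labels have *exactly* the same law (Theorem 2).

Second, we allow annotators to share instances (Theorem 4). Two scores per instance, suitably assigned, improve the exponent of $k$ from $3/4$ to $1$. On the other hand, if both the workload and the number of scores per instance are bounded, as in peer review, no assignment and no estimator converges faster than $1/\log^2 n$.

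## 2 Estimation from differently corrupted soft labels

### 2.1 Preliminaries

**Formulation and notations** Let $(x_i,y_i)$, $i\in[n]$, be i.i.d. from a distribution $\mathbb P$, with $y_i\in\{0,1\}$. Write $\eta(x)=\mathbb P(y=1\mid x)$, $\eta_i=\eta(x_i)$ and $z_i=2y_i-1$. The Bayes error is

$$\mathrm{Err}^*=\mathbb E\min\{\eta(x),1-\eta(x)\}.$$

A *design* is a list $\mathcal B=(B_1,\dots,B_N)$ of subsets of $[n]$, fixed in advance. Annotator $j$ reports $f_j(\eta_i)$ for each $i\in B_j$, where $f_j:[0,1]\to[0,1]$ is unknown and strictly increasing. An estimator, which may be randomized, sees the design, the reports and $y_1,\dots,y_n$. The minimax error is

$$
\mathfrak R(\mathcal B)=\inf_{\widehat E}\ \sup_{\mathbb P,\,f_1,\dots,f_N}\ \mathbb E\,|\widehat E-\mathrm{Err}^*| .
$$

In this section the $B_j$ partition $[n]$ into sets of size $k$, and we write $\mathfrak R(N,k)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

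**Ranks and thresholds** Let $Q$ be the quantile function of $\eta(x)$. Break ties between reports with an independent uniform key attached to each instance. The randomized probability integral transform then gives i.i.d. uniform variables $U_i$ such that

$$\eta_i=Q(U_i)=\mathbb P(y_i=1\mid U_i),$$

and each annotator ranks their instances in the order of the $U_i$. We call these rankings and the hard labels the *ordinal data*. All our estimators use only ordinal data.

The rule $\mathbb 1[U>u]$ has error rate

$$
R(u)=\int_0^uQ+\int_u^1(1-Q).
$$

The function $R$ is convex and $1$-Lipschitz, and $\min R=R(u^*)=\mathrm{Err}^*$ for some $u^*\in[0,1]$.

A *batch* is a set of instances scored by one annotator. For a batch of size $m$, with order statistics $U_{(1)}<\dots<U_{(m)}$ and $U_{(0)}=0$, put

$$
\widehat R(u)=\frac1m\sum_i\big(1-y_i+z_i\mathbb 1[U_i\le u]\big),
\qquad
\mathrm{err}(s)=\widehat R(U_{(s)}).
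$$

Thus $\widehat R(u)$ is unbiased for $R(u)$, and $\mathrm{err}(s)$ is the observed error rate when the $s$ lowest instances are predicted negative. The *sorted string* of the batch is $(y_{(1)},\dots,y_{(m)})$. We write $\mathrm{err}_j$ when the batch is $B_j$.

**Isotonic calibration** On one batch, the estimator of Ushio et al. (2026a) equals $\min_s\mathrm{err}(s)$. Indeed, if $\widehat\eta$ is the isotonic fit, the partial sums of $2\widehat\eta_{(i)}-1$ form the greatest convex minorant of the partial sums of $z_{(i)}$ (Robertson et al., 1988). The two sequences have the same endpoints and the same minimum. There are three obvious ways to apply this estimator to many annotators.

**Example 1.** Let $N\to\infty$.

1. *Pool the raw reports.* If the annotators use disjoint intervals of scores, the estimate tends to $\min\{\mathbb P(y=0),\mathbb P(y=1)\}$, whatever the Bayes error is.
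2. *Calibrate separately,* which gives $\frac1N\sum_j\min_s\mathrm{err}_j(s)$. If $\eta\equiv1/2$, then $k\,\mathrm{err}_j(s)$ has the increments of a simple random walk. The estimate is too small by order $k^{-1/2}$.
3. *Pool the ranks,* which gives $\min_s\frac1N\sum_j\mathrm{err}_j(s)$. If $\eta$ is $0$ or $1$ with equal probability, then $k\,\mathrm{err}_j(s)$ is distributed as $|s-\mathrm{Bin}(k,1/2)|$. The estimate is too large by order $k^{-1/2}$.

### 2.2 Main results

**The minimax rate** The following is our main theorem. Appendix B contains the proofs for this section.

**Theorem 1.** *For all $N,k\ge1$,*

$$
\mathfrak R(N,k)\ \asymp\ \frac1{\sqrt{Nk}}+\frac{1}{k^{3/4}\,\min\{k,\log(eN)\}^{5/4}} .
$$

For a fixed workload $k$, adding annotators has three successive effects. Up to $N\asymp\sqrt k\log^{5/2}k$, the error falls at the parametric rate. It then falls only as $(\log N)^{-5/4}$. Once $\log N\asymp k$, it stays at order $k^{-2}$.

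**Corollary 1.** *With $n=Nk$, we have $\mathfrak R(N,k)\lesssim n^{-1/2}$ if and only if $k\gtrsim n^{2/3}/\log^{5/3}(en)$.*

The middle regime is not caused by pathological distortions. In its lower bound, all annotators share one latent scale and differ by Gaussian offsets of standard deviation $k^{-1/2}$ (Lemma 7). Assuming an additive model of annotator bias would therefore not improve this rate.

**The limit of identification** The last regime reflects an exact loss of information.

**Theorem 2.** *For every $k$, there are increasing bijections $Q_\pm:[0,1]\to[1/4,3/4]$ whose Bayes errors differ by at least $1/(64k^2)$ and whose sorted strings of each length at most $k$ have the same law. Conversely, if two distributions give the same law to sorted strings of length $k$, their Bayes errors differ by at most $C/k^2$.*

### 2.3 Proposed method

**Partial pooling** The rank of the optimal threshold varies between annotators by about $\sqrt k$. Pooling the ranks ignores this variation, while separate calibration overfits by searching all $k$ positions. Searching only about $\sqrt k$ positions overfits by about $k^{1/4}$ mistakes out of $k$. This suggests giving each annotator their own threshold and charging for its distance from a shared one:

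$$
\widehat E_\lambda=\min_{0\le s\le k}\ \frac1N\sum_{j=1}^N\ \min_{0\le t\le k}\Big\{\mathrm{err}_j(t)+\frac{\lambda|t-s|}{k}\Big\}.
$$

The choice $\lambda=0$ is separate calibration, and $\lambda=1$ is rank pooling. After sorting, two passes over each list compute the inner minima for all $s$, so the remaining cost is $O(n)$.

**Theorem 3.** *With $\lambda=k^{-1/4}$, we have $\mathbb E|\widehat E_\lambda-\mathrm{Err}^*|\le C(n^{-1/2}+k^{-3/4})$.*

**Attaining the full rate** The second estimator picks a rough threshold for each annotator and then estimates the average excess error of these thresholds. Set

$$
m=\lfloor k/6\rfloor,\qquad \ell=\min\{m,2\log N\}.
$$

If $N<\sqrt k$, or if $\ell$ is below a large constant $\ell_0$, Theorem 3 already gives the rate of Theorem 1. Otherwise set

$$
h=\sqrt{\ell/m},\qquad \rho=h^{3/2},\qquad D=\lfloor c_0\ell\rfloor,\qquad d=3D,\qquad \delta=e^{-\ell/30},
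$$

where $c_0$ is a small constant. Form six disjoint batches of size $m$ from each annotator's instances, without looking at the data. A bar denotes an average over annotators. Steps 2–4 are carried out for each annotator.

1. *Center.* Using the first batches, let $\widehat s$ minimize $\overline{\mathrm{err}}(s)$, and put $\widehat u=\widehat s/m$.

2. *Two rough thresholds.* In batch 2, let $s$ be the smallest minimizer of $\mathrm{err}(s)$ subject to $|s/m-\widehat u|\le2h$, and put $V=U_{(s)}$. Obtain $V'$ from batch 3 in the same way.

3. *A random threshold.* In batch 4, draw $s$ uniformly from $I=\{s\in[m]:|s/m-\widehat u|\le5h\}$, and put $T=U_{(s)}$.

4. *Two statistics.* Draw $\Pi\sim\mathrm{Poisson}(m/8)$. Using batch 5 in its original order, put
$$
A(b)=\mathbb 1[\Pi\le m]\prod_{i\le\Pi}\Big(1-\frac{8b}{\rho m}\,z_i\big(\mathbb 1[U_i\le T]-\mathbb 1[U_i\le V]\big)\Big).
$$
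With $\widehat R$ computed on batch 6, put $W=(\widehat R(T)-\widehat R(V'))/\rho$.

5. *Moments.* Let $\widehat\psi(b)$ be $\overline{A(b)W}\big/\,\overline{A(b)}$ clipped to $[-\ell^2,\ell^2]$, with $0/0=0$. Put
$$\widehat M_l=\exp\Big(-\int_1^{l+1}\widehat\psi(b)\,db\Big),\qquad l\in[d].$$

6. *Correction.* Let $\widehat g$ be the smallest $g\in[0,49]$ for which some probability measure on $[0,e^g]$ has its $l$-th moment within $\delta$ of $\widehat M_l$ for every $l\in[d]$. Take $\widehat g=49$ if there is none. Output $\overline{\widehat R(V')}-\rho\,\widehat g$, clipped to $[0,1]$.

The values $T,V,V'$ are unobserved. The procedure only compares them with other instances of the same annotator, and those comparisons are observed.

Up to a negligible truncation, the mean of $A(b)$ is a Laplace transform of $R(T)$ times an unknown factor that depends on $V$. Anchoring the product at $V$ keeps its variance small, and the ratio in step 5 cancels the unknown factor. Step 6 then locates the lower endpoint of the distribution of $R(T)$. Convexity of $R$ lets $d$ moments do this to within $O(\rho/d^2)=O(k^{-3/4}\ell^{-5/4})$.

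This estimator has large constants and serves to establish the rate. Partial pooling is the one suited to practice.

## 3 Estimation with shared instances

An instance scored by two annotators links their scales. Call $\mathcal B$ an *$(r,k)$-design* if each annotator scores at most $k$ instances and each instance is scored at most $r$ times. The number of annotators is unrestricted. There are still $n$ instances, with one hard label each.

**Theorem 4.**

1. *Every $(r,k)$-design satisfies*
$$\mathfrak R(\mathcal B)\ge c\Big(\frac1{\sqrt n}+\frac1{rk\log^2(en)}\Big).$$
2. *If $r\ge2$ and $k\ge3$, some $(r,k)$-design satisfies*
$$\mathfrak R(\mathcal B)\le C\Big(\frac1{\sqrt n}+\frac{\log(rk)}{rk}\Big).$$
3. *If $r,k\ge2$ and $n\ge16$, some $(r,k)$-design satisfies $\mathfrak R(\mathcal B)\le C(\log\log n/\log n)^2$.*

The proof is in Appendix C. Up to logarithms, a second score per instance lowers the workload needed for the parametric rate from $n^{2/3}$ to $n^{1/2}$. For fixed $r,k\ge2$, parts 1 and 3 show that the optimal rate is $(\log n)^{-2}$ up to a factor $(\log\log n)^2$.

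## 4 Conclusion and discussion

We determined the minimax rate of instance-free Bayes error estimation when each annotator has their own scale and their own instances. Beyond about $\sqrt k$ annotators, further annotators bring only logarithmic gains. Polynomial gains require larger workloads or shared instances.

The results are theoretical, and we report no experiments. They assume that each annotator orders instances correctly. The lower bounds apply to any larger model that also permits mistakes, but matching upper bounds for such models remain open. So do the logarithmic gaps in Theorem 4.

## A Related work

**Soft labels** Ishida et al. (2023) and Jeong et al. (2023) developed soft-label estimators of the Bayes error. Ushio et al. (2026a) introduced an unknown monotone corruption, and Ushio et al. (2026b) extended the approach to the balanced error rate and the AUC. Both use one distortion for all instances, possibly followed by noise. The identity between their estimator and the best empirical threshold reflects a known link between isotonic regression and the ROC convex hull (Fawcett and Niculescu-Mizil, 2007). The rate $n^{-1/2}$ for $N=1$ is a standard consequence, and we do not claim it as new.

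**Many scales** The model with one arbitrary increasing function per rater is that of Wang and Shah (2019), who study A/B testing and ranking. They show that scores can strictly outperform rankings. Lemma 6 is compatible with this because it concerns only the worst case. Li and Yang (2026) study many recalibration maps with few labels each, under the excess Brier risk of the maps. Our target is a single functional, which can be estimated much more accurately than any one map. Small ranked sets also appear in judgment post-stratification (MacEachern et al., 2004). We know of no earlier minimax analysis of the Bayes error in our setting.

**Techniques** The product in step 4 is a Poisson estimator (see Beskos et al., 2006). The cancellation in step 5 follows the idea of Kotlarski's (1967) identity. Bounding a minimum through moments and peaked polynomials is known in optimization (Laurent and Slot, 2021), and logarithmic gains from polynomial methods are familiar in functional estimation (Cai and Low, 2011).

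Lemma 7 is related to the shifted curves model (Bigot and Gadat, 2010) and to the oscillating convex boundaries used in the lower bound of Brunel et al. (2018). Lemma 6 adapts the Ramsey argument of Moran et al. (1985). Finally, the law of a sorted string is a normalized level of the signature of the path $u\mapsto(\int_0^u(1-Q),\int_0^uQ)$. This probabilistic reading of signatures appears in Chang et al. (2017).

## B Supplementary for Section 2

### B.1 Tools

We use two standard inequalities.

- *DKW inequality* (Massart, 1990). The empirical distribution function of $m$ i.i.d. real variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$.
- *Le Cam's bound.* If two laws of the data have total variation distance $\mathrm{TV}$ and their targets differ by $\Delta$, every estimator has mean absolute error at least $\Delta(1-\mathrm{TV})/2$ under one of them. Each law may be a mixture over the $f_j$.

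**Lemma 1.** *Consider $K$ instances and a nested family of subsets $S$, determined by the $U_i$. Let $Z(S)$ be the number of errors made by predicting negative exactly on $S$, minus its conditional mean given the $U_i$. Then $\mathbb E\max_S|Z(S)|\le3\sqrt K$.*

*Proof.* We have $Z(S)=-\sum_i(y_i-\eta_i)+\sum_{i\in S}2(y_i-\eta_i)$. The first sum has variance at most $K/4$. Given the $U_i$, the second is a martingale along the family with final variance at most $K$. Apply Doob's $L^2$ inequality. ∎

### B.2 Proof of Theorem 3

Take $s=\lfloor ku^*\rfloor$ and $t_j=\#\{i\in B_j:U_i\le u^*\}$. The average of $\mathrm{err}_j(t_j)$ is an average of $n$ i.i.d. Bernoulli variables with mean $\mathrm{Err}^*$. Also $\mathbb E|t_j-s|\le\sqrt k/2+1$. Hence

$$\mathbb E(\widehat E_\lambda-\mathrm{Err}^*)_+\le\tfrac12n^{-1/2}+\tfrac32k^{-3/4}.$$

For the other direction, condition on all the $U_i$. Define

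$$
Z_j(t)=k\big(\mathrm{err}_j(t)-\mathbb E[\mathrm{err}_j(t)\mid U]\big),\qquad
\Omega_j(s)=\max_t\{Z_j(s)-Z_j(t)-\lambda|t-s|\}.
$$

Either prediction for instance $i$ has conditional error probability at least $\min\{\eta_i,1-\eta_i\}$. Therefore

$$
n\widehat E_\lambda\ge\sum_i\min\{\eta_i,1-\eta_i\}-\max_s\Big|\sum_jZ_j(s)\Big|-\max_s\sum_j\Omega_j(s).
$$

The first term has mean $n\,\mathrm{Err}^*$ and standard deviation at most $\sqrt n$. The second has mean at most $3\sqrt n$ by Lemma 1.

The increments of $Z_j$ are independent and centered, and each has range of length $2$. By Hoeffding's lemma, $\exp\{2\lambda(Z_j(s)-Z_j(t)-\lambda|t-s|)\}$ is a supermartingale as $t$ moves away from $s$ in either direction. The maximal inequality gives $\mathbb P(\Omega_j(s)>x\mid U)\le2e^{-2\lambda x}$, so $\mathbb E[e^{\lambda\Omega_j(s)}\mid U]\le3$. Independence across annotators and Jensen's inequality give

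$$
\mathbb E\max_s\sum_j\Omega_j(s)\le\frac{N\log3+\log(k+1)}{\lambda}\le C(Nk^{1/4}+\sqrt n).
$$

Dividing by $n$ completes the proof. ∎

### B.3 Proof of the upper bound in Theorem 1

If $N<\sqrt k$, then $k^{-3/4}<n^{-1/2}$. If $\ell<\ell_0$, then $\min\{k,\log(eN)\}$ is bounded. Theorem 3 covers both cases, so assume $N\ge\sqrt k$ and $\ell\ge\ell_0$. We choose $c_0$ small first and then $\ell_0$ large.

Since $\log m\le\ell\le2\log N$ and $\sqrt h\ge m^{-1/4}$,

$$
mh\ge1,\qquad \sqrt h\ge e^{-\ell/4},\qquad N\sqrt h\ge\sqrt N\ge e^{\ell/4},\qquad N^{-3}\le n^{-1/2}. \tag{1}
$$

Call a batch *regular* if the empirical distribution function of its $U_i$ is uniformly within $h$ of the identity. In a regular batch, $s/m-h\le U_{(s)}\le(s-1)/m+h$ for $s\in[m]$. If $h<1$, then $\ell=2\log N$, and a batch is irregular with probability at most $2N^{-4}$.

Let $u_0$ be the smallest minimizer of $R$ on $[\widehat u-h,\widehat u+h]\cap[0,1]$, and put

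$$\varepsilon_0=R(u_0)-\mathrm{Err}^*,\qquad J=[\widehat u-6h,\widehat u+6h]\cap[0,1].$$

**Lemma 2 (localization).** *We have $\mathbb E\varepsilon_0\le Cn^{-1/2}$. Given the first batches, with probability at least $1-10N^{-3}$ every annotator satisfies*

$$
T,V,V'\in J,\qquad R(V)\le R(u_0)+48\rho,\qquad R(V')\le R(u_0)+48\rho. \tag{2}
$$

*Proof.* Both claims are trivial if $h=1$, so let $h<1$.

Put $\theta=2Q-1$ and $\widetilde e(s)=\mathbb E[\overline{\mathrm{err}}(s)\mid U]$ for the first batches. Then $\widetilde e(s)-\widetilde e(s-1)=\overline{\theta(U_{(s)})}/m$.

Suppose that all first batches are regular and $u^*<\widehat u-h$. Let $s_1=\lfloor m(u^*+h)\rfloor$. For $s>s_1$ we have $\theta(U_{(s)})\ge\theta(s/m-h)\ge0$, so

$$
\widetilde e(\widehat s)-\widetilde e(s_1)\ge\frac1m\sum_{s_1<s\le\widehat s}\theta(s/m-h)\ge\int_{u^*}^{\widehat u-h}\theta\ \ge\ \varepsilon_0 .
$$

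Since $\widehat s$ minimizes $\overline{\mathrm{err}}$, this gives $\varepsilon_0\le2\max_s|\overline{\mathrm{err}}(s)-\widetilde e(s)|$. The case $u^*>\widehat u+h$ is symmetric, and otherwise $\varepsilon_0=0$. Lemma 1 now gives $\mathbb E\varepsilon_0\le6(Nm)^{-1/2}+2N^{-3}$.

Next, suppose that an annotator's second batch is regular. The rank $\#\{i:U_i\le u_0\}$ is feasible in step 2, so $\widehat R(V)\le\widehat R(u_0)$ on this batch. Also $|V-\widehat u|\le3h$. The number $m_J$ of its instances in $J$ is at least $mh$, because either $J=[0,1]$ or $|J|\ge6h$.

Condition only on which instances fall in $J$, and apply DKW to their values of $U_i+2y_i$. Except with probability $2e^{-2\ell}=2N^{-4}$, every $u\in J$ satisfies

$$
\Big|\frac m{m_J}\big(\widehat R(u)-\widehat R(u_0)\big)-\frac{R(u)-R(u_0)}{|J|}\Big|\le4\sqrt{\ell/m_J}.
$$

On both events, $R(V)-R(u_0)\le12h\cdot4\sqrt{\ell/(mh)}=48\rho$. The same argument applies to $V'$. A regular fourth batch gives $T\in J$. A union bound finishes the proof. ∎

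From now on, we condition on the first batches and on (2). Each condition in (2) concerns a single batch. Hence the annotators remain i.i.d., the variables $T,V,V'$ remain independent, and batches 5 and 6 are unaffected. Define

$$
\mu=\mathbb ER(V)=\mathbb ER(V'),\qquad g^*=\frac{\mu-\mathrm{Err}^*}\rho,\qquad g_0=g^*-\frac{\varepsilon_0}\rho,
$$

$$
X=\frac{R(T)-\mu}\rho,\qquad Y=X+g_0=\frac{R(T)-R(u_0)}\rho,\qquad G(t)=\mathbb P(Y\le t).
$$

In Lemmas 3–5 we assume $\varepsilon_0\le\rho$. Then $0\le g^*\le49$, $g_0\ge-1$, $X\ge-g^*$ and $Y\ge-1$. Moreover, $R(V)$ and $R(V')$ are within $49\rho$ of $\mu$.

**Lemma 3 (mass near the minimum).** *For $t\ge\gamma>0$, we have $G(t)\le14(t/\gamma)G(\gamma)$. In particular, $G(\gamma)>0$ and $G(1)\ge\sqrt h/98$.*

*Proof.* On $J$, the density of $T$ is proportional to $w(u)=\mathbb P(1+\mathrm{Bin}(m-1,u)\in I)\le1$. If $|u-\widehat u|\le2h$, Chebyshev's inequality and $mh\ge1$ give $w(u)\ge1/2$.

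Consider the contraction $u\mapsto u_0+\frac{\gamma}{7t}(u-u_0)$. It maps $J$ into $[u_0-h,u_0+h]\cap[0,1]$, where $w\ge1/2$. By convexity, it maps points with $R(u)-R(u_0)\le t\rho$ to points with $R(u)-R(u_0)\le\gamma\rho$. It multiplies Lebesgue measure by $\gamma/(7t)$. This proves the first claim. The others follow from $Y\le7h/\rho=7/\sqrt h$. ∎

Let $\Lambda(b)=\mathbb Ee^{-bX}$. Let $\nu$ be the law of $e^{-X}$ after reweighting the probability by $e^{-X}/\Lambda(1)$. It is supported in $[0,e^{g^*}]$, and its moments are

$$
M_l=\frac{\Lambda(l+1)}{\Lambda(1)}=\exp\Big(-\int_1^{l+1}\psi\Big),\qquad \psi=-\Lambda'/\Lambda .
$$

**Lemma 4 (moment estimates).** *With probability at least $1-e^{-\ell/20}$, we have $|\widehat M_l-M_l|\le\delta$ for all $l\in[d]$.*

*Proof.* Since $Y\le1$ implies $X\le2$, Lemma 3 gives

$$\Lambda(b)\ge e^{-2b}\sqrt h/98. \tag{3}$$

The function $\psi$ is nonincreasing and at least $-49$, and $\psi(1)\le\int_0^1\psi=-\log\Lambda(1)$. By (1) and (3), $|\psi|\le\ell^2$ on $[1,\infty)$.

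Fix $b\in[1,d+1]$, where $d+1\le\ell/8$. Then $\kappa:=8b/(\rho m)=8b\sqrt h/\ell\le1$, so every factor of $A=A(b)$ lies in $[0,2]$. For the analysis, extend batch 5 with independent instances, and let $A^\circ\ge A$ be the product without the indicator. The Poisson generating function gives

$$
\mathbb E[A^\circ\mid T,V]=e^{-b(R(T)-R(V))/\rho},
$$

$$
\mathbb E[(A^\circ)^2\mid T,V]=e^{-2b(R(T)-R(V))/\rho}\,e^{m\kappa^2|T-V|/8}.
$$

The last exponent is at most $96b^2/\ell\le12b$. The truncation error satisfies

$$
\mathbb E[A^\circ-A\mid T,V]\le\mathbb E[2^\Pi;\Pi>m]\le2^{-m}\mathbb E4^\Pi\le e^{-0.3m}.
$$

Given $T$ and $V'$, the statistic $W$ has mean $(R(T)-R(V'))/\rho$ and variance at most $12h/(m\rho^2)=12/\ell$. Thus $\mathbb E[W\mid T]=X$ and $\mathbb E[W^2\mid T]\le C(1+X^2)$. Also, $W$ is independent of $(A,A^\circ)$ given $T$.

Put $H=\mathbb Ee^{b(R(V)-\mu)/\rho}$, which is at least $1$ by Jensen's inequality. We obtain

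$$
\mathbb EA^\circ=\Lambda(b)H,\qquad \mathbb E[A^\circ W]=\psi(b)\Lambda(b)H,
$$

$$
\mathbb E[A^2(1+W^2)]\le e^{Cb}\,\mathbb E[(1+X^2)e^{-2bX}]\le e^{C'b}\Lambda(b).
$$

The last step uses $X\ge-49$ and $b\ge1$. Define the relative error

$$
\Delta=\frac{|\overline A-\Lambda(b)H|+|\overline{AW}-\psi(b)\Lambda(b)H|}{\Lambda(b)H}.
$$

The bounds above, together with $|X|\le12/\sqrt h$, (3) and (1), give

$$
\mathbb E\Delta\le e^{Cb}\big((N\sqrt h)^{-1/2}+e^{-0.3m}/h\big)\le e^{C'b-\ell/8}.
$$

If $\Delta\le1/2$, the ratio in step 5 is within $2\ell^2\Delta$ of $\psi(b)$. Otherwise, clipping bounds the error by $2\ell^2$. In both cases $|\widehat\psi(b)-\psi(b)|\le4\ell^2\Delta$. For small $c_0$ and large $\ell_0$, it follows that

$$\mathbb E\int_1^{d+1}|\widehat\psi-\psi|\le e^{-\ell/10}.$$

By Markov's inequality, the integral is at most $e^{-\ell/20}$ with probability at least $1-e^{-\ell/20}$. On that event, $|\widehat M_l-M_l|\le2e^{49d}e^{-\ell/20}\le\delta$. ∎

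**Lemma 5 (endpoint from moments).** *Let $\gamma=224/D^2$. On the event of Lemma 4, we have $g_0-2\gamma<\widehat g\le g^*$.*

*Proof.* The measure $\nu$ is feasible at $g^*$, so $\widehat g\le g^*$. The minimum in step 6 is attained by weak compactness. Suppose that $\widehat g\le g:=g_0-2\gamma$. Then $g\ge0$, and some probability measure on $[0,e^g]$ has its first $d$ moments within $2\delta$ of those of $\nu$.

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and define the polynomials

$$
F(\tau)=\frac{1-\mathsf T_D(2\tau-1)}{2D^2(1-\tau)},\qquad p(\tau)=(\tau-1)F(\tau)^3 .
$$

On $[-1,1]$ we have $|\mathsf T_D|\le1$ and $|\mathsf T_D'|\le D^2$. On $[1,\infty)$ we have $\mathsf T_D'\ge D^2$. Hence

$$
0\le F(\tau)\le\min\Big\{1,\frac1{D^2(1-\tau)}\Big\}\ \text{ on }[0,1),\qquad F\ge1\ \text{ on }[1,\infty).
$$

The Chebyshev recurrence shows that the absolute values of the coefficients of $F$ sum to at most $7^D$. So $p$ has degree at most $d$ and absolute coefficient sum at most $2\cdot7^d$. Since $p\le0$ on $[0,1]$ and $g\ge0$,

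$$
\frac{\mathbb E[e^{-Y}p(e^{2\gamma-Y})]}{\mathbb Ee^{-Y}}=\int p(e^{-g}\xi)\,\nu(d\xi)\le4\delta\,7^d<D^{-4}, \tag{4}
$$

for small $c_0$ and large $\ell_0$. We may also assume $\gamma\le1$.

We now bound the left side from below. The variable $e^{-Y}p(e^{2\gamma-Y})$ is at least $1-e^{-\gamma}\ge\gamma/2$ when $Y\le\gamma$, and it is nonnegative when $Y\le2\gamma$. When $Y=2\gamma+t$ with $t>0$, the inequality $e^{-t}/(1-e^{-t})^2\le t^{-2}$ bounds its absolute value by

$$
D^{-2}\min\{1,(D^2t)^{-2}\}=D^{-2}\int_{D^{-2}}^\infty\mathbb 1[t\le s]\,\frac{2\,ds}{D^4s^3}.
$$

By Lemma 3, the expectation of the negative part is therefore at most

$$
D^{-2}\int_{D^{-2}}^\infty14\Big(2+\frac s\gamma\Big)G(\gamma)\,\frac{2\,ds}{D^4s^3}\le\frac{56\,G(\gamma)}{D^2}=\frac{\gamma\,G(\gamma)}4 .
$$

So the numerator in (4) is at least $\gamma G(\gamma)/4$. The denominator satisfies

$$
\mathbb Ee^{-Y}=\int_{-1}^\infty e^{-t}G(t)\,dt\le\frac{14\,G(\gamma)}\gamma\int_{-1}^\infty e^{-t}\max\{t,1\}\,dt\le\frac{44\,G(\gamma)}\gamma .
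$$

The ratio is at least $\gamma^2/176>D^{-4}$, contradicting (4). ∎

*Proof of the upper bound.* If $\varepsilon_0\le\rho$, Lemmas 4 and 5 give

$$\rho\,\mathbb E|\widehat g-g^*|\le\varepsilon_0+2\gamma\rho+49\rho e^{-\ell/20}\le\varepsilon_0+C\rho/\ell^2.$$

If $\varepsilon_0>\rho$, then $0\le g^*\le48+\varepsilon_0/\rho$ gives $\rho|\widehat g-g^*|\le49\varepsilon_0$ directly.

In both cases, $\overline{\widehat R(V')}$ has mean $\mu$ and standard deviation at most

$$(Nm)^{-1/2}+(\varepsilon_0+48\rho)N^{-1/2},$$

and $N^{-1/2}\le C\ell^{-2}$ by (1). Since $\mathrm{Err}^*=\mu-\rho g^*$, the conditional risk is at most $C(n^{-1/2}+\varepsilon_0+\rho/\ell^2)$.

The output lies in $[0,1]$, so failure of (2) adds at most $10N^{-3}$. Averaging over the first batches with Lemma 2 gives the bound $C(n^{-1/2}+m^{-3/4}\ell^{-5/4})$, as required. ∎

### B.4 Proof of Theorem 2

The estimator above uses only ordinal data, whose law is determined by that of the sorted strings. Letting $N\to\infty$ in its risk bound proves the converse statement.

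For the construction, let $x$ be uniform on $[-1,1]$. Write $x=\cos\alpha$ with $\alpha\in[0,\pi]$, and set $\omega=4k$. Define $\eta_\pm=(1+\theta_\pm)/2$, where

$$
\theta_\pm(\cos\alpha)=\frac{\cos\alpha}2\pm\frac{\sin^2\alpha\,\sin\omega\alpha}{4\omega}.
$$

The derivative of $\sin^2\alpha\sin\omega\alpha$ with respect to $x$ is $-(2\cos\alpha\sin\omega\alpha+\omega\sin\alpha\cos\omega\alpha)$, which has absolute value at most $\omega$. Thus $\theta_\pm'\ge1/4$, and $Q_\pm(u)=\eta_\pm(2u-1)$ are increasing bijections onto $[1/4,3/4]$.

Both $\theta_\pm$ are odd in $x$, so $\mathrm{Err}^*_\pm=\frac12-\frac12\int_0^1\theta_\pm$. Using $4\sin^3\alpha=3\sin\alpha-\sin3\alpha$, we find

$$
|\mathrm{Err}^*_+-\mathrm{Err}^*_-|=\frac1{4\omega}\Big|\int_0^{\pi/2}\sin^3\alpha\sin\omega\alpha\,d\alpha\Big|=\frac1{16}\Big(\frac3{\omega^2-1}+\frac1{\omega^2-9}\Big)\ge\frac1{64k^2}.
$$

List the labels of a batch of size $L\le k$ in increasing order of $\alpha$, which reverses the sorted string. The signs $(z_1,\dots,z_L)$ have probability $L!\,4^{-L}I_L^\pm(\pi)$, where

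$$
I_0^\pm=1,\qquad I_i^\pm(\alpha)=\int_0^\alpha I_{i-1}^\pm(\beta)\big(1+z_i\theta_\pm(\cos\beta)\big)\sin\beta\,d\beta .
$$

With $a,b$ ranging over integers, define

$$
\mathcal E_j=\mathrm{span}\{\cos((a\omega+b)\alpha):a\text{ even},\ |b|\le j\},
$$

$$
\mathcal O_j=\mathrm{span}\{\sin((a\omega+b)\alpha):a\text{ odd},\ |b|\le j\}.
$$

The product formulas show that $\mathcal E_i\mathcal E_j$ and $\mathcal O_i\mathcal O_j$ lie in $\mathcal E_{i+j}$, while $\mathcal E_i\mathcal O_j$ lies in $\mathcal O_{i+j}$.

The operator $\phi\mapsto\int_0^\alpha\phi(\beta)\sin\beta\,d\beta$ maps $\mathcal E_j$ into $\mathcal E_{j+1}$. It also maps $\mathcal O_j$ into $\mathcal O_{j+1}$ when $j+1<\omega$, because the integrand is then a combination of cosines with nonzero frequencies.

Now $1+z_i\theta_\pm$ is an element of $\mathcal E_1$ plus or minus an element of $\mathcal O_2$. Since $3k<\omega$, induction gives

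$$I_i^\pm=E_i\pm O_i,\qquad E_i\in\mathcal E_{3i},\quad O_i\in\mathcal O_{3i},$$

where $E_i$ and $O_i$ do not depend on the sign. Every element of $\mathcal O_{3i}$ vanishes at $\pi$, so $I_L^+(\pi)=I_L^-(\pi)$. ∎

### B.5 Proof of the lower bound in Theorem 1

We first show that an estimator cannot escape an ordinal lower bound by using the numerical values of the reports.

**Lemma 6.** *Fix any design. Let $Q_\pm:[0,1]\to(0,1)$ be continuous and strictly increasing. Suppose that their Bayes errors differ by $\Delta$ and that their ordinal data are at total variation distance $\mathrm{TV}$. Then $\mathfrak R(\mathcal B)\ge\Delta(1-\mathrm{TV})/2$.*

*Proof.* By clipping and Jensen's inequality, it suffices to consider a deterministic estimator $\widehat E$ with values in $[0,1]$. Fix $\epsilon>0$ and an infinite increasing sequence in $(0,1)$. Let $n'=\sum_j|B_j|$ be the number of reports.

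Color each $n'$-element subset of the sequence by the list of values $\lfloor\widehat E/\epsilon\rfloor$, taken over all label vectors and all ways of assigning its ordered elements to the reports. There are finitely many colors. By the infinite Ramsey theorem, some infinite subsequence has all its $n'$-element subsets of one color.

Replace $Q_\pm(u)$ by $Q_\pm(\lceil Mu\rceil/M)$. Let $f_j$ be a strictly increasing piecewise linear function that sends these $M$ values to the $j$-th run of $M$ consecutive terms of the subsequence. If the integers $\lceil MU_i\rceil$ are distinct, the relative order of all reports is determined by the annotators' rankings. Then $\widehat E$ is within $\epsilon$ of one fixed function of the ordinal data, the same for both signs.

As $M\to\infty$, these integers are distinct with probability tending to one. The Bayes errors converge to those of $Q_\pm$, and the laws of the ordinal data converge in total variation. Apply Le Cam's bound to the fixed function, and let $\epsilon\to0$. ∎

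**Lemma 7 (additive offsets).** *If $\log(eN)\le k$, then $\mathfrak R(N,k)\ge c\,k^{-3/4}\log^{-5/4}(eN)$.*

*Proof.* In this proof, let

$$\ell=\log(eN),\qquad h=\sqrt{\ell/k}\le1,\qquad a=\sqrt h/12,\qquad \omega=C_1\ell,$$

where $C_1\ge6$ is a large constant. Let $x$ have the standard Gaussian density $\varphi$. Put $\eta_\pm=(1+\theta_\pm)/2$, where

$$
\theta_\pm(x)=a\,\Theta\Big(\frac xh,\pm\frac{\omega x}h\Big),\qquad \Theta(t,\phi)=\tanh t+\frac{\sin\phi}{4\omega}\operatorname{sech}^2t .
$$

These functions are odd. They are strictly increasing because $\frac d{dt}\Theta(t,\pm\omega t)\ge\frac14\operatorname{sech}^2t$.

*Separation.* We have $\mathrm{Err}_\pm^*=\frac12-\int_0^\infty\theta_\pm\varphi$. Put $q(t)=\varphi(ht)\operatorname{sech}^2t$. Two integrations by parts give

$$
\mathrm{Err}_-^*-\mathrm{Err}_+^*=\frac{ah}{2\omega}\int_0^\infty q(t)\sin\omega t\,dt=\frac{ah}{2\omega}\Big(\frac{q(0)}\omega-\frac1{\omega^2}\int_0^\infty q''(t)\sin\omega t\,dt\Big).
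$$

Since $\int|q''|\le C$ uniformly in $h\le1$, this is at least $ch^{3/2}\ell^{-2}=ck^{-3/4}\ell^{-5/4}$ once $C_1$ is large.

*The annotators.* Draw independent centered Gaussian offsets $s_j$ with variance $1/k$. Annotator $j$ reports $\sigma(x+s_j)$, where $\sigma:\mathbb R\to(1/4,3/4)$ is a fixed increasing bijection. This report is a strictly increasing function of $\eta_\pm(x)$, and that function extends to an admissible $f_j$ on $[0,1]$.

One annotator's data are equivalent to $(v_i,z_i)_{i\le k}$ with $v_i=x_i+s_j$. Their density is

$$p_\pm=\int_{\mathbb R}\Psi\big(s,\ \omega s/h+\phi_\pm\big)\,ds,\qquad \phi_+=0,\quad\phi_-=\pi,$$

where

$$
\Psi(s,\phi)=\sqrt k\,\varphi(\sqrt k\,s)\prod_{i=1}^k\varphi(v_i-s)\,\frac{1+z_i\,a\,\Theta\big((v_i-s)/h,\ \omega v_i/h-\phi\big)}2 .
$$

Expand $\Psi(s,\phi)=\sum_{|l|\le k}\Psi_l(s)e^{\mathrm il\phi}$. The even frequencies cancel in the difference:

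$$
p_+-p_-=2\sum_{l\text{ odd}}\int_{\mathbb R}\Psi_l(s)\,e^{\mathrm il\omega s/h}\,ds. \tag{5}
$$

*Indistinguishability.* Each $\Psi_l$ is holomorphic on a neighborhood of the strip $|\operatorname{Im}s|\le h$ and has Gaussian decay in the strip. We may therefore move the $l$-th contour in (5) to $\operatorname{Im}s=h\operatorname{sign}l$. There the exponential has modulus $e^{-|l|\omega}$.

If $\operatorname{Re}w=t$ and $|\operatorname{Im}w|\le1$, then $|\cosh w|^2\ge\frac14\cosh^2t$. For real $\phi$, it follows that $|\Theta(w,\phi)-\tanh t|\le5\operatorname{sech}^2t$. Hence

$$|a\Theta(w,\phi)|\le\tfrac12,\qquad |\operatorname{Im}a\Theta(w,\phi)|\le5a\operatorname{sech}^2t.$$

We combine these bounds with three elementary facts:

$$
\tfrac12\big(|1+\zeta|+|1-\zeta|\big)\le1+(\operatorname{Im}\zeta)^2\quad\text{for }|\zeta|\le\tfrac12,
$$

$$
|\varphi(x+\mathrm iy)|=\varphi(x)e^{y^2/2},\qquad \int25a^2\operatorname{sech}^4(x/h)\,\varphi(x)\,dx\le h^2 .
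$$

For every real $\phi$, they give

$$
\sum_z\iint|\Psi(s\pm\mathrm ih,\phi)|\,dv\,ds\le e^{kh^2}(1+h^2)^k\le e^{2\ell}.
$$

Averaging over $\phi$ gives the same bound for each $\Psi_l$. By (5),

$$\mathrm{TV}(p_+,p_-)\le e^{2\ell}\sum_{l\text{ odd}}e^{-|l|\omega}\le3e^{2\ell-\omega}.$$

For $N$ independent annotators, the distance is at most $3Ne^{-4\ell}\le1/2$. Le Cam's bound completes the proof. ∎

*Proof of the lower bound.* Compare $\eta\equiv1/4$ with $\eta\equiv1/4+1/(8\sqrt n)$, and let every $f_j$ send the relevant constant to $1/2$. The Kullback–Leibler divergence of the second law of the data from the first is at most $1/12$. Pinsker's inequality and Le Cam's bound give

$$\mathfrak R(\mathcal B)\ge cn^{-1/2}\quad\text{for every design.} \tag{6}$$

If $\log(eN)\le k$, Lemma 7 supplies the second term of the rate. Otherwise, Theorem 2 and Lemma 6 give $\mathfrak R(N,k)\ge1/(128k^2)$. ∎

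*Proof of Corollary 1.* By Theorem 1, the parametric rate holds if and only if $k^{3/4}\min\{k,\log(eN)\}^{5/4}\gtrsim\sqrt n$. Necessity of the stated condition follows from $N\le n$. Sufficiency is immediate when $k\ge n^{2/3}$. For smaller $k$ satisfying the condition, $N\ge n^{1/3}$ and the minimum is of order $\log(en)$. ∎

## C Supplementary for Section 3

### C.1 Proof of Theorem 4, part 1

Let $p=1/(8rk)$ and $L=\lceil\log_2(2n)\rceil$. Take $Q_\pm$ from Theorem 2 for length $L$. Define two new quantile functions as $Q_\pm(u/p)$ on $[0,p]$, continued on $[p,1]$ by the same linear function from $3/4$ to $7/8$. Their Bayes errors differ by at least $p/(64L^2)$.

Call instance $i$ *low* if $U_i\le p$. Join two instances if some annotator scores both. This graph has maximum degree at most $rk$. There are at most $4^L$ rooted plane trees on $L$ vertices, and each has at most $n(rk)^L$ embeddings in the graph. So the probability that some connected set of $L$ instances is entirely low is at most $n(4rkp)^L\le1/2$.

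Condition on the set of low instances and on $(U_i,y_i)$ for all the others. This information has the same law under both signs. It determines every comparison except those between two low instances. The rest of the ordinal data is determined by the total order and the sorted string within each connected component of low instances.

These components are conditionally independent. In each, the total order is uniform and independent of the sorted string. If all components have fewer than $L$ instances, Theorem 2 shows that their laws agree under the two signs. The ordinal data are therefore at total variation distance at most $1/2$. Lemma 6 and (6) finish the proof. ∎

### C.2 Proof of Theorem 4, part 2

*Design.* We may assume $n\ge2$. Put

$$q=\lfloor r/2\rfloor,\qquad w=\min\{q\lfloor k/3\rfloor,\lfloor n/2\rfloor\},\qquad g=\min\{w+1,\lfloor n/w\rfloor\}\ge2.$$

Form groups of $w$ instances, and arrange them as the nodes of balanced binary trees with $g$ nodes each. Discard any leftovers. Each tree has $K=(g-1)w$ instances outside its root group, and $K^{-1/2}\le C(w^{-1}+n^{-1/2})$.

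Split every group into $q$ blocks of size at most $\lfloor k/3\rfloor$. For each internal node and each $(a,b)\in[q]^2$, one annotator scores block $a$ of that node and block $b$ of each of its children. Every annotator scores at most $k$ instances, and every instance is scored at most $2q\le r$ times. All comparisons between a group and its parent are observed.

*Estimator.* In each tree, choose a root threshold among $0$ and the $U_i$ of the root group. Given a parent's threshold $t$, classify the instances of each child by $\mathbb 1[U_i>t]$. The child's own threshold is its largest $U_i\le t$, or $0$ if there is none. These operations use only observed comparisons. Minimize the resulting error rate on the $K$ instances over the root threshold, and average the minima over trees.

*Analysis.* The classifiers are nested and are determined by the $U_i$. By Lemma 1, the largest deviation of their error rates from the conditional means has expectation at most $3K^{-1/2}$. Every conditional mean is at least

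$$\frac1K\sum_i\min\{\eta_i,1-\eta_i\},$$

and this average is within $K^{-1/2}$ of $\mathrm{Err}^*$ in mean absolute value.

Now take the largest allowed root threshold not exceeding $u^*$. Each group is independent of the threshold it receives. Thus each downward rounding loses at most $\int_0^1(1-x)^w\,dx\le1/w$ in expectation. The tree has depth $O(\log(2w))$, so every threshold $t$ satisfies $t\le u^*$ and $\mathbb E(u^*-t)\le C\log(2w)/w$.

An instance is classified differently from $\mathbb 1[U_i>u^*]$ only if $U_i\in(t,u^*]$, where $t$ is its parent's threshold. Hence this classifier's conditional mean exceeds the displayed average by at most $C\log(2w)/w$ in expectation.

The risk is therefore at most $C(n^{-1/2}+\log(2w)/w)$. Since either $w\asymp rk$ or $w\asymp n$, the claim follows. ∎

### C.3 Proof of Theorem 4, part 3

It suffices to treat large $n$. Split the instances into blocks of length $L=\lfloor\log n/(4\log\log n)\rfloor$. Within each block, give every consecutive pair to its own annotator. This is a $(2,2)$-design.

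Keep the blocks whose $U_i$ turn out to be increasing, which is an observed event. Each block is kept independently with probability $1/L!\ge n^{-1/4}$. By Chebyshev's inequality, at least $\sqrt n$ blocks are kept except with probability $O(n^{-1/2})$.

Given which blocks are kept, their labels are independent sorted strings of length $L$. Shuffling each kept block at random reproduces the ordinal data of Section 2 with workload $L$. The estimator of Theorem 1 then has risk

$$O(n^{-1/4}+L^{-2})=O\big((\log\log n/\log n)^2\big).\qquad∎$$
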